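# Debiased Discriminative Estimation of Total Variation Distance: The Minimax Rate over All Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained to tell real from synthetic data yields an estimate of their total variation (TV) distance. Tao et al. bounded its error for Gaussian data by $(d\log n/n)^{(\gamma+1)/(\gamma+2)}$, where $d$ is the dimension of the hypothesis class and $\gamma$ is the noise exponent, and proposed the same method for exponential families. We determine how far this rate can be improved in that generality. Once $n$ exceeds $d$ by a polylogarithmic factor, the minimax error in the least favorable $d$-dimensional exponential family is of order

$$n^{-1/2}+\Big(\frac{d}{n\log d}\Big)^{\frac{\gamma+1}{\gamma+2}}.$$

The logarithm thus moves to the denominator, which no classifier can achieve. Our estimator adapts to $\gamma$ and requires only a log-linear density ratio. The base measure may be unknown, and there is no condition on parameter size, moments or conditioning. We also construct a family in which every estimator has error at least of order $\min\{1,d/n\}$, so some restriction on $n/d$ is necessary.

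## 1 Introduction

A common way to audit generative data is to train a classifier against real data and report its accuracy. Tao, Xu, Wang, Suh and Cheng [1] study this procedure as an estimator of TV distance. A classifier $\widehat f$ with risk $R(\widehat f)$ gives the lower bound $1-2R(\widehat f)$, which falls short of the distance by twice the excess risk. In an exponential family the log density ratio lies in a known linear space, so fast classification rates become fast rates for the audit.

This leaves open whether the classification rate is the true limit for auditing an exponential family. On a finite alphabet, the TV distance can be estimated with a logarithmic factor fewer samples than classification needs [8, 9]. Those estimators use the separate count of each symbol, from which powers of its probability can be estimated without bias. A general exponential family has no such counts. Sample points need not repeat, the regression function is nonlinear in the parameter, and the parameter can be arbitrarily large.

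We show that the logarithmic gain is nevertheless available in every exponential family, and that no larger gain is available in all of them. Without a noise condition, the worst-case sample sizes for accuracy $\varepsilon$ are as follows.

| Method | Accuracy | Sample size |
|---|---|---|
| Any classifier | $\varepsilon\le c$ | $\Omega(d/\varepsilon^2)$ |
| Best estimator | $\varepsilon\le c/\log^{14}(ed)$ | $\Theta\big(d/(\varepsilon^2\log d)\big)$ |
| Any estimator | $\varepsilon\le c$ | $\Omega(d/\varepsilon)$ |

At high accuracy, therefore, no exponential family is harder than the multinomial one. At constant accuracy some are strictly harder, since $O(d/\log d)$ samples suffice for multinomials.

The main new step is a linearization lemma. In general, the regression function cannot be learned to squared error below order $d/n$. We show that, on the region that matters, one can still learn an *affine space of dimension $d$* that passes within squared distance $O(d/(n\log^2n))$ of it. Within that space unbiased estimation is possible. We use it to estimate the excess risk of a classifier and add this back to the discriminative estimate.

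### 1.1 Related Work

**Estimation through learning.** The exponent $(\gamma+1)/(\gamma+2)$ comes from classification under the low-noise condition [2, 3]; see [4] for recent work on the optimal rate. Bhattacharyya et al. [5] estimate distances in structured models by first learning both distributions. To our knowledge, learning rates were the best available guarantees for general exponential families. Theorem 3.5 shows that no improvement of the classifier can give our rate.

**Non-smooth functionals.** Lepski, Nemirovski and Spokoiny [6] and Cai and Low [7] approximate the absolute value, estimate the approximant without bias, and prove lower bounds by matching moments. For TV distance on $d$ symbols, Valiant and Valiant [8] and Jiao, Han and Weissman [9] obtain the rate $\sqrt{d/(n\log n)}$ when $n\gtrsim d/\log d$ and $\log n\lesssim\log d$. We use these ideas, including the separation of smooth and non-smooth regimes in [9]. Our multinomial lower bound adapts theirs to the noise condition.

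**Estimation without learning.** Kong and Valiant [10] estimate the Bayes risk of a logistic model with Gaussian covariates and a bounded parameter from a sublinear sample. They also show that estimating the noise in linear regression needs $\Omega(d)$ samples when norm bounds are dropped. Chen et al. [11] prove a linear lower bound for distribution-free halfspace testing. Our $d/n$ bound is in the same spirit, with both distributions required to lie in one known exponential family.

### 1.2 Preliminaries

We observe $n$ independent points from each of the densities $\mathbb P$ and $\mathbb Q$ on a measurable space $\mathcal X$. Put $\mathbb D=(\mathbb P+\mathbb Q)/2$, $\eta=\mathbb P/(\mathbb P+\mathbb Q)$ and $m=2\eta-1$. Repeatedly tossing a fair coin $Y\in\{\pm1\}$ and taking an unused point from the corresponding sample produces $n$ i.i.d. pairs with $X\sim\mathbb D$ and $\mathbb E[Y\mid X]=m(X)$.

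We write $\mathbb D[h]=\int h\,d\mathbb D$, $\|h\|^2=\mathbb D[h^2]$, and $|\cdot|$ for the Euclidean norm. The constants $c,C,n_0,d_0$ and those implicit in $\lesssim$ are absolute unless stated otherwise. Throughout,

$$L=\log n,\qquad \Lambda=\log(ed),\qquad N=\lfloor n/11\rfloor .$$

## 2 Debiased Discriminative Estimation of Total Variation Distance

### 2.1 Linearizing the Classification Problem

For a classifier $f:\mathcal X\to\{\pm1\}$ with risk $R(f)=P(f(X)\ne Y)$,

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb D[|m|]=\{1-2R(f)\}+\mathbb D[\,|m|-fm\,].\tag{1}$$

The discriminative estimate is the first term on the right. We estimate both terms under the following model.

**Assumption 2.1 (Log-Linear Ratio).** We have $m=\tanh(o+v)$ for some $v\in\mathcal H$. Here $\mathcal H$ is a known linear space of real measurable functions of dimension at most $d$, and $o:\mathcal X\to[-\infty,\infty]$ is a known offset.

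Equivalently, $\frac12\log(\mathbb P/\mathbb Q)=o+v$. This covers Gaussians on $\mathbb R^p$ with $d=(p+1)(p+2)/2$. It also covers every pair of families in [1, Table 1], with infinite offsets accounting for different supports.

Form seven folds $\mathcal D_1,\dots,\mathcal D_7$ of $N$ labeled pairs each. From the remaining pairs take a fold $\mathcal D_8$ whose size is an independent $\mathrm{Poisson}(N)$ variable.

**Lemma 2.2 (Linearization).** *Suppose that Assumption 2.1 holds, $n\ge n_0$ and $dL^{13}\le N$. From $\mathcal D_1,\dots,\mathcal D_5$ one can construct a set $G$, a classifier $f_0$, a function $\nu:\mathcal X\to[-1,1]$ and a vector-valued map $\Phi$, with $\nu$ and $\Phi$ vanishing off $G$, such that the following holds. Define*

$$\bar m(x)=\nu(x)+\big\langle\Phi(x),\mathbb D[\Phi\,(m-\nu)]\big\rangle .$$

*There is an event $\Omega$, determined by these folds and of probability at least $1-Cn^{-3}$, on which*

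$$\mathbb D[\Phi\Phi^T]\preceq I,\qquad \mathbb D[|\Phi|^2]\le d,\qquad \sup_x|\Phi(x)|^2\le N.\tag{2}$$

*Moreover,*

$$\mathbb E\,1_\Omega\int_{G^c}(|m|-f_0m)\,d\mathbb D\lesssim\frac{dL^{13}}n,\qquad \mathbb E\,1_\Omega\|(m-\bar m)1_G\|^2\lesssim\frac d{nL^2}.\tag{3}$$

The function $\bar m$ is unknown, but each of its values is the expectation of a known function of one fresh observation.

### 2.2 Estimating the Excess Risk

For $x\in G$ and a labeled pair $Z=(X,Y)$, set

$$a_x(Z)=\frac{\langle\Phi(x),\Phi(X)\rangle(Y-\nu(X))}N,\qquad \sigma(x)^2=\frac{1+|\Phi(x)|^2}N,\qquad \tau(x)=\frac{4\sigma(x)}{\sqrt\Lambda}.$$

Let $\widetilde m(x)=\nu(x)+\sum_{Z\in\mathcal D_6}a_x(Z)$. Our classifier is $\widehat f=\operatorname{sign}\widetilde m$ on $G$, with $\operatorname{sign}0=1$, and $\widehat f=f_0$ elsewhere. We correct it on the uncertain region

$$A=\{x\in G:|\widetilde m(x)|\le\Lambda\tau(x)\}.$$

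We approximate the absolute value by

$$F_\tau(y)=\frac2\pi\Big\{\tau+\int_0^{1/\tau}\frac{1-\cos ty}{t^2}\,dt\Big\}.$$

Since $F_\tau(y)-|y|=\frac2\pi\int_{1/\tau}^\infty t^{-2}\cos(ty)\,dt$, integration by parts gives

$$\big|F_\tau(y)-|y|\big|\le\min\{\tau,2\tau^2/|y|\}\lesssim\frac{\tau^2}{\tau+|y|}.\tag{4}$$

The Poisson fold supplies an unbiased estimate of $e^{it\bar m(x)}$, namely

$$\mathcal E_x(t)=e^{it\nu(x)}\prod_{Z\in\mathcal D_8}\big(1+it\,a_x(Z)\big).$$

Define

$$\widehat C(x)=\frac2\pi\Big\{\tau(x)+\int_0^{1/\tau(x)}\frac{1-\operatorname{Re}\mathcal E_x(t)}{t^2}\,dt\Big\}-\widehat f(x)\Big\{\nu(x)+\sum_{Z\in\mathcal D_8}a_x(Z)\Big\},$$

$$T=\frac1N\sum_{(X,Y)\in\mathcal D_7}\big\{Y\widehat f(X)+1_A(X)\widehat C(X)\big\}.$$

The two summands correspond to the two terms of (1). Our estimator $\widetilde{\mathrm{TV}}$ is $T$ clipped to $[0,1]$. It is set to zero if the size conditions of Lemma 2.2 fail or too few pairs remain for $\mathcal D_8$. The latter has probability at most $1/(9N)$, so we analyze $T$ as if the supply were unlimited.

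**Lemma 2.3.** *On $\Omega$, conditionally on $\mathcal D_1,\dots,\mathcal D_6$,*

$$\mathbb ET=\mathbb D[\widehat fm]+\int_A\{F_\tau(\bar m)-\widehat f\bar m\}\,d\mathbb D,\qquad \operatorname{Var}T\lesssim\frac{1+d^{1/4}\mathbb D(A)}n .$$

## 3 Optimal Estimation of Total Variation Distance

**Assumption 3.1 (Low-Noise Condition).** For some $C_0\ge0$ and $\gamma\ge0$, we have $\mathbb D(|\eta-1/2|\le t)\le C_0t^\gamma$ for $0<t\le1/4$.

The condition in [1] is imposed for all $t>0$. It implies ours, and the two agree when $C_0\ge4^\gamma$. The choice $(C_0,\gamma)=(1,0)$ imposes nothing. All rates are expressed through

$$\rho(x)=\min\Big\{x^{1/2},\ C_0^{\frac1{\gamma+2}}x^{\frac{\gamma+1}{\gamma+2}}\Big\}.$$

### 3.1 An Upper Bound for Every Family

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1,*

$$\mathbb E\big|\widetilde{\mathrm{TV}}-\mathrm{TV}(\mathbb P,\mathbb Q)\big|\lesssim\frac1{\sqrt n}+\rho\Big(\frac d{n\log(ed)}\Big)+\frac{d\log^{13}n}n .$$

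The estimator does not use $C_0$ or $\gamma$. The proof needs only i.i.d. pairs with $\mathbb E[Y\mid X]=\tanh(o+v)(X)$. It therefore gives the same rate for the Bayes risk of any well-specified logistic regression, under an arbitrary unknown covariate distribution.

### 3.2 Least Favorable Families

By a $d$-dimensional exponential family we mean the probability densities $e^h$, relative to a fixed base measure, with $h$ in a linear space of dimension at most $d$. As in [1], the intercept is counted. Let

$$\mathfrak R_n=\sup_{\mathcal F}\ \inf_{\widehat T}\ \sup_{\mathbb P,\mathbb Q}\ \mathbb E\big|\widehat T-\mathrm{TV}(\mathbb P,\mathbb Q)\big|.$$

Here $\mathcal F$ ranges over such families, the estimator may depend on $\mathcal F$, $C_0$ and $\gamma$, and $\mathbb P,\mathbb Q\in\mathcal F$ satisfy Assumption 3.1.

**Theorem 3.3.** *For all $d\ge2$, $n\ge1$, $C_0\ge0$ and $\gamma\ge0$,*

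$$\mathfrak R_n\gtrsim\min\Big\{1,\ \frac1{\sqrt n}+\rho\Big(\frac d{n\log(ed)}\Big)+\frac dn\Big\}.$$

**Corollary 3.4.** *Fix $C_0>0$ and $\gamma\ge0$. If $d\ge2$, $n\ge3$ and $n\ge d(\log n)^{14(\gamma+2)}$, then*

$$\mathfrak R_n\asymp n^{-1/2}+\Big(\frac d{n\log d}\Big)^{\frac{\gamma+1}{\gamma+2}},$$

*with constants depending only on $C_0$ and $\gamma$.*

Indeed, the size condition gives $dL^{13}/n\le L^{-1}(d/n)^{(\gamma+1)/(\gamma+2)}$, so the last term of Theorem 3.2 is absorbed.

The three terms of the lower bound have different origins.

1. The term $n^{-1/2}$ is ordinary sampling error. It is absent from [1] because the estimate there is defined through the population risk $R(\widehat f)$.
2. The middle term comes from the multinomial family.
3. The term $d/n$ comes from a family of discrete Gaussians centered on polynomial curves. It persists when $C_0=0$, so it is unrelated to noise near the decision boundary. It shows that Corollary 3.4 cannot extend to $n\asymp d$.

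For comparison, we record the two-sample form of the standard classification lower bound (compare [3]).

**Theorem 3.5.** *Let $n\ge d\ge4$. For every learning rule $\widehat f$ there are distributions on at most $d$ points, satisfying Assumption 3.1, for which*

$$\mathbb E\big\{\mathrm{TV}(\mathbb P,\mathbb Q)-(1-2R(\widehat f))\big\}\gtrsim\rho(d/n).$$

The bound is unchanged if $R(\widehat f)$ is replaced by its unbiased estimate on a test set.

## 4 Conclusion

Adding an estimate of the excess risk to the discriminative auditor replaces $n$ by $n\log d$ in the classification rate. This works in every exponential family and is optimal over the class of all of them.

The bounds do not match when $n/d$ is between a constant and a power of $\log d$, and the exponent 13 has not been optimized. The construction uses exhaustive least-squares searches, so we make no claim of computational efficiency. Finally, the lower bounds concern least favorable families, and a particular family, such as the Gaussian one, may be easier.

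## A Proof of Lemmas

Write $\widehat{\mathbb D}$ for the empirical measure of $N$ independent observations, and assume $n\ge n_0$. Besides Hoeffding's inequality, we use three standard facts.

**(F1)** Let $0<\alpha\le1$. Suppose $\Psi$ has at most $n$ coordinates, $\mathbb D[\Psi\Psi^T]\preceq I$ and $|\Psi|^2\le\alpha^2N/L^2$. Then $\|(\widehat{\mathbb D}-\mathbb D)[\Psi\Psi^T]\|_{\rm op}\le\alpha$ except with probability $2ne^{-L^2/3}$. This follows from the matrix Bernstein inequality [12, Theorem 1.4].

**(F2)** A convex $\ell$-Lipschitz function of independent random signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8\ell^2)}$ [13, Theorem 6.10].

**(F3)** For $t$ affine functions on $\mathbb R^k$, the vector recording which are nonnegative takes at most $(t+1)^k$ values. This follows from Sauer's lemma.

### A.1 An Auxiliary Selection Lemma

The next lemma fits a regression function while nearly ignoring the directions spanned by $\Phi$. Its error bound does not involve the number of those directions.

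**Lemma A.1.** *Let $(X_j,Y_j)_{j\le N}$ be i.i.d., with $X_j\sim\mathbb D$, $|Y_j|\le1$ and regression function $\mu$. Let $0<\alpha\le1$, and let $\Phi$ have at most $n$ coordinates, with $\mathbb D[\Phi\Phi^T]\preceq(1-\alpha)I$ and $|\Phi|^2\le\alpha^2N/L^2$. Put*

$$q(h)=\mathbb D[h^2]-|\mathbb D[\Phi h]|^2,\qquad \widehat q(h)=\widehat{\mathbb D}[h^2]-|\widehat{\mathbb D}[\Phi h]|^2 .$$

*Let $\mathcal N$ be a countable class of $[-1,1]$-valued functions with at most $e^H$ restrictions to any $2N$ points, where $H\ge L$. If $\widehat\nu$ minimizes $\widehat q(Y-\nu)$ over $\mathcal N$, then with probability at least $1-Cn^{-3}$,*

$$q(\mu-\widehat\nu)\lesssim\inf_{\nu\in\mathcal N}q(\mu-\nu)+\frac H{\alpha n}.$$

Ties are broken by a fixed enumeration. Note that $\alpha\|h\|^2\le q(h)\le\|h\|^2$.

*Proof.* **Step 1: Comparing $q$ and $\widehat q$.** We symmetrize with a quadratic offset, as in [14]. Let $\delta=\alpha/14$ and

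$$S(D_1,D_2)=\sup_{h\in\mu-\mathcal N}\Big\{|(D_1-D_2)[h^2]|+\delta^{-1}|(D_1-D_2)[\Phi h]|^2-\delta(D_1+D_2)[h^2]\Big\}.$$

This is convex in $D_2$. For an independent copy $\widehat{\mathbb D}'$ and any $t$, Jensen's inequality gives

$$\mathbb E(S(\widehat{\mathbb D},\mathbb D)-t)_+\le\mathbb E(S(\widehat{\mathbb D},\widehat{\mathbb D}')-t)_+.\tag{5}$$

Swap $X_j$ and $X'_j$ according to independent signs $\varsigma_j$, and condition on the $2N$ points. By (F1), the swap-invariant event $(\widehat{\mathbb D}+\widehat{\mathbb D}')[\Phi\Phi^T]\preceq2I$ fails with probability at most $n^{-10}$. Work on this event, fix $h$, and put $V=(\widehat{\mathbb D}+\widehat{\mathbb D}')[h^2]$.

Since $|h|\le2$, Hoeffding's inequality bounds the first term in $S$ by $C\sqrt{HV/n}\le\delta V/2+CH/(\delta n)$, except with probability $e^{-11H}$.

The second term is $U^2/\delta$, where

$$U=\Big|\frac1N\sum_j\varsigma_j\{(\Phi h)(X_j)-(\Phi h)(X_j')\}\Big|.$$

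We have $\mathbb E_\varsigma U^2\le2\alpha^2V/L^2$, and $U$ is convex and $4/\sqrt N$-Lipschitz in $\varsigma$. By (F2), $U^2\le\delta^2V/2+CH/n$ except with probability $e^{-11H}$.

A union bound over restrictions gives $S(\widehat{\mathbb D},\widehat{\mathbb D}')\le t:=CH/(\alpha n)$ except with probability $3n^{-10}$. Always $S\le Cn$. By (5) and Markov's inequality, $S(\widehat{\mathbb D},\mathbb D)\le2t$ except with probability $Cn^{-8}$.

On this event, every $h\in\mu-\mathcal N$ satisfies $\widehat{\mathbb D}[h^2]\le2\|h\|^2+4t$. Using $|\mathbb D[\Phi h]|\le\|h\|$, we get

$$\begin{aligned}|\widehat q(h)-q(h)|&\le|(\widehat{\mathbb D}-\mathbb D)[h^2]|+\delta\|h\|^2+2\delta^{-1}|(\widehat{\mathbb D}-\mathbb D)[\Phi h]|^2\\&\le7\delta\|h\|^2+6t\le q(h)/2+6t.\end{aligned}\tag{6}$$

**Step 2: The empirical oracle inequality.** Fix $\nu^*\in\mathcal N$ within $H/n$ of the infimum, and let $\zeta=Y-\mu(X)$. By (F1), we may condition on covariates with $\widehat{\mathbb D}[\Phi\Phi^T]\preceq I$. The matrix of the quadratic form $N\widehat q$ then lies between $0$ and $I$. Writing $\widehat q(\cdot,\cdot)$ for the associated bilinear form, minimality gives

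$$\widehat q(\mu-\widehat\nu)\le\widehat q(\mu-\nu^*)+2\widehat q(\zeta,\widehat\nu-\nu^*).$$

By Hoeffding's inequality and a union bound, with probability at least $1-n^{-3}$ we have $|\widehat q(\zeta,\nu-\nu^*)|\le C\sqrt{H\widehat q(\nu-\nu^*)/n}$ for all $\nu\in\mathcal N$. Since $\sqrt{\widehat q}$ is a seminorm, it follows that $\widehat q(\mu-\widehat\nu)\lesssim\widehat q(\mu-\nu^*)+H/n$. Applying (6) to both sides proves the lemma. ∎

### A.2 Proof of Lemma 2.2

Write $[y]=\lfloor ny\rfloor/n$. Let $h$ range over a $k$-dimensional space and let $o'$ be any fixed offset. By (F3), the functions $[\tanh(o'+h)]$ have at most $n^{3k}$ restrictions to $2N$ points. We take rational coefficients to make such classes countable. By dominated convergence, this and the rounding cost only $O(n^{-2})$ in squared approximation error.

**Step 1: A pilot estimate.** Apply Lemma A.1 to $\mathcal D_1$ with $\Phi=0$, $\alpha=1$, $H=3dL$ and the class $[\tanh(o+h)]$, $h\in\mathcal H$. This yields $g_0=o+v_0$ such that

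$$r^2:=\|m-\tanh g_0\|^2\lesssim dL/n$$

except with probability $Cn^{-3}$. From now on, condition on such a $\mathcal D_1$.

Put $\Delta=v-v_0$, $B=\{|g_0|\le1\}$ and $f_0=\operatorname{sign}g_0$. The derivative of $\tanh$ is bounded below on $[-2,2]$. Off $B$, a sign error forces $|m-\tanh g_0|\ge\tanh1$. Therefore

$$\int_B\min\{\Delta^2,1\}\,d\mathbb D\lesssim r^2,\qquad\int_{B^c}(|m|-f_0m)\,d\mathbb D\lesssim r^2.\tag{7}$$

For the remaining steps, set

$$\alpha=L^{-3},\qquad N_0=\lfloor N/L^{13}\rfloor,\qquad k=d/L^6.$$

**Step 2: Bounded coordinates from a small subsample.** Let $J$ index those of the first $N_0$ points of $\mathcal D_2$ that lie in $B$. Write $h_J\in\mathbb R^J$ for the values of $h$ at these points, and define

$$G=\{x\in B:\ |h(x)|\le|h_J|\text{ for all }h\in\mathcal H\}.$$

For $x\in G$ there is a unique $M(x)\in\{h_J:h\in\mathcal H\}$ with $h(x)=\langle M(x),h_J\rangle$ for all $h\in\mathcal H$. It satisfies $|M(x)|\le1$. Set $M=0$ off $G$.

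Add a fresh point $X\sim\mathbb D$, and consider least squares over $\mathcal H$ on those of the $N_0+1$ points that lie in $B$. Their leverages sum to at most $d$, and $X\in B\setminus G$ implies that its leverage exceeds $1/2$. By exchangeability,

$$\mathbb E\,\mathbb D(B\setminus G)\le2d/(N_0+1).$$

Together with (7), this proves the first bound in (3).

Let $\Delta^\flat=\Delta1_B1\{|\Delta|\le1\}$, and split $\Delta_J=\theta^\flat+\theta^\sharp$ with $\theta^\flat=\Delta^\flat_J$. By (7),

$$\mathbb E|\theta^\flat|^2+\mathbb E\,\#\operatorname{supp}\theta^\sharp\lesssim N_0r^2.\tag{8}$$

The entries of $\theta^\sharp$ may be arbitrarily large. Only their number will matter.

Next we use the leave-one-out argument of [15]. Fit $\Delta^\flat$ by the least squares above, and let $\mathrm{res}(X)$ be the residual at $X$. For $X\in G$, the normal equations give

$$\Delta^\flat(X)-\langle M(X),\theta^\flat\rangle=(1+|M(X)|^2)\,\mathrm{res}(X).$$

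The residual sum of squares is at most the sum of squared responses. Exchangeability therefore gives $\mathbb E[1_B(X)\,\mathrm{res}(X)^2]\le\|\Delta^\flat\|^2$, and so

$$\mathbb E\|\langle M,\theta^\flat\rangle\|^2\le9\|\Delta^\flat\|^2\lesssim r^2.\tag{9}$$

**Step 3: Constructing $\Phi$.** We build an approximate projection kernel, in the spirit of [16]. Let $w=1-\tanh^2g_0$, which lies in $[0.4,1]$ on $B$. Put $\phi=wM$ and $\Sigma=\mathbb D[\phi\phi^T]$, and let $\widehat\Sigma$ be its empirical version on $\mathcal D_3$.

Set $\lambda=\alpha/N_0$, so that $1/\lambda\le\alpha^2N/L^2$. Applying (F1) to $(\Sigma+\lambda I)^{-1/2}\phi$ shows that

$$(1-\alpha)(\Sigma+\lambda I)\preceq\widehat\Sigma+\lambda I\preceq(1+\alpha)(\Sigma+\lambda I)\tag{10}$$

except with probability $n^{-3}$. Define

$$\Phi=(1-2\alpha)^{1/2}(\widehat\Sigma+\lambda I)^{-1/2}\phi .$$

On (10), this map satisfies the hypotheses of Lemma A.1. Its values span at most $d$ dimensions, so (2) holds as well.

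Let $W=I+N_0\widehat\Sigma$ and $|\theta|_W^2=\theta^TW\theta$. On (10), the inequality $\Sigma(\Sigma+\lambda I)^{-1}\Sigma\succeq\Sigma-\lambda I$ gives $q(\langle\phi,\theta\rangle)\le3\alpha\,\theta^T\Sigma\theta+\lambda|\theta|^2$. Consequently, on (10),

$$\|\langle M,\theta\rangle\|^2\lesssim\frac{|\theta|_W^2}{N_0},\qquad q(\langle\phi,\theta\rangle)\lesssim\frac{\alpha|\theta|_W^2}{N_0}.\tag{11}$$

Also, (8) and (9) imply

$$\mathbb E|\theta^\flat|_W^2\lesssim N_0r^2.\tag{12}$$

**Step 4: A small class of centers.** Let $X_1,\dots,X_N$ be the covariates in $\mathcal D_4$. Form a dictionary of at most $2N$ functions, consisting of the coordinates of $M$ and the functions $\langle M(\cdot),W^{-1}M(X_j)\rangle$. Let $\mathcal N$ consist of the functions $[\tanh(g_0+h)]1_G$, where $h$ is a rational combination of at most $\lfloor k\rfloor$ dictionary elements. We claim that

$$\mathbb E\Big[1_{(10)}\inf_{\nu\in\mathcal N}q(m1_G-\nu)\Big]\lesssim\frac d{nL^2}.\tag{13}$$

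To exhibit a good element we use a perceptron argument (compare [17]). It is part of the analysis only. Start from $\theta_1=0$, put $e_j=\langle M,\theta^\flat-\theta_j\rangle$, and update

$$\theta_{j+1}=\theta_j+1\{e_j(X_j)^2>\alpha\}\,e_j(X_j)\,W^{-1}M(X_j).$$

Since $M^TW^{-1}M\le1$, each nonzero update decreases $|\theta^\flat-\theta_j|_W^2$ by at least $e_j(X_j)^2$. Thus $|\theta^\flat-\theta_j|_W\le|\theta^\flat|_W$, and there are at most $|\theta^\flat|_W^2/\alpha$ nonzero updates. As $X_j$ is independent of $e_j$, (12) also gives

$$\frac1N\sum_{j=1}^N\mathbb E\,\mathbb D\big[e_j^21\{e_j^2>\alpha\}\big]\le\frac{\mathbb E|\theta^\flat|_W^2}N\lesssim\alpha r^2.\tag{14}$$

Let $h_j=\langle M,\theta^\sharp+\theta_j\rangle$, so that $h_j=\Delta-e_j$ on $G$. The function $\tanh'$ is 1-Lipschitz with values in $[0,1]$. Hence, on $G$,

$$m-\tanh(g_0+h_j)=\langle\phi,\theta^\flat-\theta_j\rangle+\mathrm{rem}_j,\qquad|\mathrm{rem}_j|\le|e_j|\min\{1,|\Delta|+|e_j|\}.$$

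In particular,

$$\mathrm{rem}_j^2\le e_j^21\{e_j^2>\alpha\}+2\alpha\big(\min\{\Delta^2,1\}+e_j^2\big).$$

On (10) we have $q(h+h')\le2q(h)+2\|h'\|^2$. Combining (7), (11), (12) and (14) therefore yields

$$\frac1N\sum_{j=1}^N\mathbb E\Big[1_{(10)}\,q\big(1_G\{m-\tanh(g_0+h_j)\}\big)\Big]\lesssim\alpha r^2 .$$

Every $h_j$ uses at most $\#\operatorname{supp}\theta^\sharp+|\theta^\flat|_W^2/\alpha$ dictionary elements. This quantity has mean at most $CN_0r^2/\alpha\lesssim dL^{-9}$, so it exceeds $k$ with probability $O(\alpha)$. In that case use $h=0$, which costs at most $r^2$. The left side of (13) is thus $O(\alpha r^2+n^{-2})$, proving the claim.

**Step 5: Selecting the center.** If $k<1$, let $\nu$ be the only element of $\mathcal N$. Otherwise $\mathcal N$ has at most $n^{4k}$ restrictions to $2N$ points. In this case let $\nu$ be the output of Lemma A.1 on $\mathcal D_5$, with responses $Y1_G(X)$ and $H=4kL$. The additional error is of order $H/(\alpha n)=4d/(nL^2)$.

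Let $\Omega$ be the intersection of the good events of Steps 1, 3 and 5. In both cases,

$$\mathbb E\,1_\Omega\,q(m1_G-\nu)\lesssim d/(nL^2).$$

On $\Omega$, the operator $\mathcal Kh=\langle\Phi,\mathbb D[\Phi h]\rangle$ satisfies $0\preceq\mathcal K\preceq I$ on $L^2(\mathbb D)$. With $h=m1_G-\nu$,

$$\|(m-\bar m)1_G\|^2=\|(I-\mathcal K)h\|^2\le\mathbb D[h\,(I-\mathcal K)h]=q(h).$$

This proves the second bound in (3). ∎

### A.3 Proof of Lemma 2.3

Let $\Gamma=\mathbb E[(Y-\nu(X))^2\Phi(X)\Phi(X)^T]\preceq4I$ and $\chi=N^{-1/2}\Gamma^{1/2}\Phi$. By (2),

$$|\chi|^2\le4,\qquad|\chi|^2\le\Lambda\tau^2/4,\qquad\mathbb D[\chi\chi^T]\preceq4I/N.\tag{15}$$

For bounded complex $\psi$, averaging over the Poisson sample size gives $\mathbb E\prod_{Z\in\mathcal D_8}(1+\psi(Z))=\exp\{N\mathbb E\psi(Z)\}$. Therefore

$$\mathbb E[\mathcal E_x(t)\mathcal E_{x'}(t')]=e^{it\bar m(x)+it'\bar m(x')}\sum_{l\ge0}\frac{(it)^l(it')^l}{l!}\langle\chi(x),\chi(x')\rangle^l .\tag{16}$$

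Put $C_x(y)=F_{\tau(x)}(y)-\widehat f(x)y$ and $c_l(x)=C_x^{(l)}(\bar m(x))$. Note that

$$\operatorname{Re}\mathcal E_x(t)=\tfrac12\{\mathcal E_x(t)+\mathcal E_x(-t)\},\qquad \nu(x)+\sum_{Z\in\mathcal D_8}a_x(Z)=-i\,\mathcal E_x'(0).$$

Thus $\widehat C(x)$ is obtained from $\mathcal E_x(t)$ by the same affine operation that produces $C_x(y)$ from $e^{ity}$. Multiplication by $it$ corresponds to differentiation in $y$. Applying this operation to (16) gives $\mathbb E\widehat C(x)=c_0(x)$ and

$$\operatorname{Cov}(\widehat C(x),\widehat C(x'))=\sum_{l\ge1}\frac{c_l(x)c_l(x')}{l!}\langle\chi(x),\chi(x')\rangle^l .$$

Termwise integration is valid because $t^{-2}|\partial_y^l\cos ty|$ is at most $|y|$ for $l=1$ and at most $t^{l-2}$ for $l\ge2$. The formula for $\mathbb ET$ follows.

Differentiating $F_\tau$, and using that the sine integral is bounded by 2, gives $|c_l|\le3\tau^{1-l}$ for $l\ge1$. By (15),

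$$\operatorname{Var}\widehat C(x)\le9|\chi(x)|^2e^{\Lambda/4}\lesssim d^{1/4}.$$

The last part of (15) implies $|\mathbb D[h\chi]|^2\le4\|h\|^2/N$ for scalar $h$. Applying this to each coordinate of $1_Ac_l\chi^{\otimes(l-1)}$ gives

$$\operatorname{Var}\int_A\widehat C\,d\mathbb D=\sum_{l\ge1}\frac1{l!}\Big|\int_Ac_l\chi^{\otimes l}d\mathbb D\Big|^2\le\frac4N\int_A\sum_{l\ge1}\frac{c_l^2|\chi|^{2l-2}}{l!}\,d\mathbb D\lesssim\frac{d^{1/4}\mathbb D(A)}n .$$

Averaging over $\mathcal D_7$ adds variance at most $\frac2N(1+\int_A\mathbb E\widehat C^2d\mathbb D)$. Since $|c_0|\le\tau+2|\bar m|$, $\tau\le6$ and $\|\bar m\|\le3$, this is $O((1+d^{1/4}\mathbb D(A))/n)$. ∎

## B Proof of Theorems

For $s>0$, let $u(s)=\max\{s,(s^2/C_0)^{1/(\gamma+2)}\}$, interpreted as infinity if $C_0=0$. Then $\rho(s^2)=s^2/u(s)$. When $u(s)$ is finite,

$$s^2/u(s)^2\le\min\{1,C_0u(s)^\gamma\}.\tag{17}$$

### B.1 Proof of Theorem 3.2

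The bound is trivial unless the size conditions of Lemma 2.2 hold. Because of clipping, $\Omega^c$ contributes $O(n^{-3})$. All expectations below include the factor $1_\Omega$, and all functions are restricted to $G$.

Set $s^2=d/(n\Lambda)$ and $u=\min\{u(s),1/2\}$. Then $\mathbb D(|m|\le u)\le s^2/u^2$, trivially if $u\le s$ and by Assumption 3.1 otherwise. Hence, for every function $z\ge0$,

$$\mathbb D(|m|\le z)\le(s^2+\|z\|^2)/u^2.\tag{18}$$

Let $b=|m-\bar m|$ and $\xi=\widetilde m-\bar m$. By Lemma 2.2 and $\Lambda\le L$,

$$\mathbb E\|b\|^2\lesssim s^2/\Lambda,\qquad\|\sigma\|^2\lesssim\Lambda s^2,\qquad\|\tau\|^2\lesssim s^2 .$$

Given the first five folds, $\xi(x)$ is the centered sum of $N$ independent copies of $a_x(Z)$. By (2), $N\mathbb Ea_x^2\le4\sigma(x)^2$ and $a_x^2\le4\sigma(x)^2$. Its conditional fourth moment is therefore $O(\sigma(x)^4)$.

**Step 1: The bias.** By Lemma 2.3 and (1), the conditional bias of $T$ has a contribution from $G^c$, bounded in (3), and a contribution $\int_G(I_1+I_2-I_3)\,d\mathbb D$, where

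$$I_1=(|\bar m|-\widehat f\bar m)-(|m|-\widehat fm),\quad I_2=1_A(F_\tau(\bar m)-|\bar m|),\quad I_3=1_{A^c}(|\bar m|-\widehat f\bar m).$$

We have $|I_1|\le2b$. If $|m|>b+|\xi|$, then $m$, $\bar m$ and $\widetilde m$ share a sign, so $I_1=0$. Cauchy–Schwarz and (18) give

$$\mathbb E\,\mathbb D[|I_1|]\lesssim\frac s{\sqrt\Lambda}\cdot\frac{s\sqrt\Lambda}u=\frac{s^2}u .$$

If $I_3\ne0$, then $|\xi|\ge\Lambda\tau+|\bar m|$. By the fourth-moment bound, the mean of $I_3$ over $\mathcal D_6$ is at most

$$\frac{C|\bar m|\Lambda^2\tau^4}{(\Lambda\tau+|\bar m|)^4}\lesssim\frac{\tau^2}{\tau+|\bar m|}.$$

By (4), $|I_2|$ obeys the same bound. The set $\{|\bar m|\le u/2\}$ lies in $\{|m|\le u\}\cup\{b>u/2\}$, so its expected mass is $O(s^2/u^2)$. Thus

$$\mathbb E\,\mathbb D\Big[\frac{\tau^2}{\tau+|\bar m|}\Big]\le\mathbb E\Big[\|\tau\|\,\mathbb D(|\bar m|\le u/2)^{1/2}+\frac{2\|\tau\|^2}u\Big]\lesssim\frac{s^2}u .$$

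**Step 2: The fluctuation.** On $A$ we have $|m|\le b+|\xi|+\Lambda\tau$. By (18), $\mathbb E\,\mathbb D(A)\lesssim\Lambda^2s^2/u^2$. Lemma 2.3 then bounds the expected conditional standard deviation of $T$ by a constant times

$$\frac1{\sqrt n}+\frac{d^{1/8}\Lambda s}{u\sqrt n}=\frac1{\sqrt n}+\frac{s^2}u\cdot\frac{\Lambda^{3/2}}{d^{3/8}}\lesssim\frac1{\sqrt n}+\frac{s^2}u .$$

Finally, $s^2/u\le\rho(s^2)+2s^2$ and $s^2\le d/n$. ∎

### B.2 Proof of Theorem 3.3

We use the standard two-prior argument. Suppose two priors give data laws within TV distance $1/4$. Suppose also that the target lies, with probability at least $0.99$ under the respective priors, in two intervals at distance $\delta$. Thresholding an estimator gives a test between the priors, so the minimax absolute error is at least $c\delta$.

For Steps 1 and 2, take $\mathcal X=\{0,\dots,K\}\times\{\pm1\}$, with weights $p_0=1-\omega$ and $p_j=\omega/K$ for $j\ge1$. Let

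$$\mathbb P(j,z)=p_j(1+z\theta_j)/2,\qquad\mathbb Q(j,z)=\mathbb P(j,-z).\tag{19}$$

These belong to the multinomial family of dimension $2K+2$. We have $m(j,z)=z\theta_j$ and $\mathrm{TV}(\mathbb P,\mathbb Q)=\sum_jp_j|\theta_j|$. After reflecting the second sample, the data are $2n$ draws from $\mathbb P$.

**Step 1: The term $n^{-1/2}$.** Take $K=\omega=0$ and $\theta_0\in\{3/4,\,3/4+c/\sqrt n\}$. Assumption 3.1 holds with $C_0=0$, and the Kullback–Leibler divergence between the data laws is $O(c^2)$. This gives the first term. For $d<d_0$ it gives the whole theorem, so assume $d\ge d_0$ from now on.

**Step 2: The middle term.** Let $K=\lfloor d/2\rfloor-1$, $\ell=\lceil\log(8K)\rceil$ and $a=1/(100\ell)$. We first show that no polynomial $p$ of degree at most $\ell$ is within $a/10$ of $|x|$ on $\{a\le|x|\le1\}$.

Suppose one is. We may take it to be even. Let $p_1(x)=(p(x)-p(0))/x$, which is odd, and let $\beta=\max_{[-1,1]}|p_1|$. Bernstein's inequality $|p_1'(x)|\le\ell\beta/\sqrt{1-x^2}$ gives $|p_1|\le\beta/25$ on $[-2a,2a]$. Hence $|p(0)|\le1.1a+a\beta/25$, and $\beta$ is attained on $[a,1]$. It follows that

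$$\beta\le1.1+|p(0)|/a\le2.2+\beta/25,$$

so $\beta\le3$. Then $|p(2a)-p(a)|\le9a/25$, whereas the approximation forces $p(2a)-p(a)\ge0.8a$. This is a contradiction.

By the Hahn–Banach and Riesz theorems, there are two probability measures on $\{a\le|x|\le1\}$ whose first $\ell$ moments agree and whose first absolute moments differ by at least $a/5$.

Let $s^2=d/(n\Lambda)$, $u=u(s)$ and $U=200\ell u$. If $U>1/2$, then $\rho(s^2)\le400\ell s^2\lesssim d/n$, and Step 3 suffices. Otherwise scale the two measures by $U$. This gives priors $\Pi_0,\Pi_1$ on $\{2u\le|\theta|\le U\}$ whose first absolute moments differ by at least $2u/5$.

In (19), take $\omega=cs^2/u^2$ and $\theta_0=3/4$, and draw $\theta_1,\dots,\theta_K$ independently from $\Pi_0$ or from $\Pi_1$. For $t\le1/4$, (17) gives

$$\mathbb D(|\eta-1/2|\le t)\le\omega1\{t\ge u\}\le C_0t^\gamma .$$

The prior means of the TV distance differ by at least $2\omega u/5$. Its standard deviation under either prior is at most $\omega U/\sqrt K\le\omega u/100$, provided $d_0$ is large. It is therefore within $\omega u/10$ of its mean with probability at least $0.99$.

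Now take $\mathrm{Poisson}(20n)$ draws from $\mathbb P$. The counts in pair $j\ge1$ are independent Poisson variables with means $\kappa(1\pm\theta_j)/2$, where $\kappa=20n\omega/K$. Their likelihood ratios $\mathcal L_\theta$ against $\theta=0$ satisfy $\mathbb E_0\mathcal L_\theta\mathcal L_{\theta'}=e^{\kappa\theta\theta'}$. For small $c$ we have $\kappa U^2\le\ell/e^3$, so moment matching gives

$$\mathbb E_0\Big(\int\mathcal L_\theta\,d(\Pi_1-\Pi_0)\Big)^2\le4\sum_{l>\ell}\frac{(\kappa U^2)^l}{l!}\le e^{-2\ell}.$$

The two laws of all counts are thus within TV distance $Ke^{-\ell}/2\le1/16$. The Poisson sample contains at least $2n$ points with probability at least $15/16$, so the fixed-size data laws are within $1/4$. Hence $\mathfrak R_n\gtrsim\omega u\gtrsim\rho(s^2)$.

**Step 3: The term $d/n$.** We hide a shift by polynomial interpolation, as in secret sharing [18]. Let $k=\lfloor(d-1)/3\rfloor$ and $K=8k^2$. The sample space is the grid $\{1,\dots,K\}\times\mathbb Z$ together with two atoms $+$ and $-$.

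For an integer polynomial $p$ of degree less than $k$, let $S_p$ be the law of $(z,p(z)+j)$. Here $z$ is uniform on $\{1,\dots,K\}$, and $j$ is an independent integer with probabilities proportional to $e^{-2j^2}$. For an odd integer $b$ and $\omega=\min\{1/2,k/(16n)\}$, put

$$\mathbb P=\omega S_p+(1-\omega)\big(\tfrac78\delta_++\tfrac18\delta_-\big),\qquad\mathbb Q=\omega S_{p+b}+(1-\omega)\big(\tfrac18\delta_++\tfrac78\delta_-\big).$$

Give the grid point $(z,y)$ base weight $e^{-2y^2}$, and each atom weight one. The log densities lie in the span of the two atom indicators and the grid functions $z^l$ ($0\le l\le2k-2$) and $yz^l$ ($0\le l<k$). This space has dimension at most $3k+1\le d$.

At the grid point $(z,p(z)+j)$, we have $\frac12\log(\mathbb P/\mathbb Q)=b(b-2j)$, an odd integer. Hence $|m|\ge3/4$ everywhere, and Assumption 3.1 holds with $C_0=0$.

Compare $b=1$ with $b=1+K!$. By unimodality, $\mathrm{TV}(S_p,S_{p+1})=P(j=0)<0.79$. For $b\ge3$, we have $\mathrm{TV}(S_p,S_{p+b})\ge P(|j|\le1)>0.99$. The two values of $\mathrm{TV}(\mathbb P,\mathbb Q)$ do not depend on $p$ and differ by at least $\omega/5$.

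Draw the coefficients of $p$ independently and uniformly from $\{-V,\dots,V\}$. Condition on which observations fall on the grid, on their values of $z$ and $j$, and on all the other observations. The law of this information does not depend on $(p,b)$. With probability at least $1-1/8-1/16$, at most $k$ observations fall on the grid and their $z$ values are distinct.

On that event, let $p^*$ be the Lagrange polynomial equal to $0$ at the $z$ values of the $\mathbb P$-sample and to $K!$ at those of the $\mathbb Q$-sample. Its degree is less than $k$. Its coefficients are integers, because each denominator $\prod_{l\ne i}|z_i-z_l|$ divides $(z_i-1)!\,(K-z_i)!$, which divides $K!$.

The parameters $(p,1+K!)$ and $(p+p^*,1)$ produce identical data. Only finitely many $p^*$ can occur, and for each of them the TV distance between the laws of $p$ and $p+p^*$ tends to zero as $V\to\infty$. For large $V$, the two data laws are therefore within $1/4$. Hence $\mathfrak R_n\gtrsim\omega\gtrsim\min\{1,d/n\}$. The largest of the three bounds proves the theorem. ∎

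### B.3 Proof of Theorem 3.5

We use Assouad's argument. Let $s^2=d/n$, $u=u(s)$ and $a=\min\{2u,3/4\}$. In (19), take $K=\lfloor d/2\rfloor-1$, $\omega=cs^2/a^2$ and $\theta_0=3/4$, and let $\theta_1,\dots,\theta_K$ be independent and uniform on $\{\pm a\}$. Since $a\ge3s/4$, we have $\omega<1$ for small $c$. Assumption 3.1 holds trivially if $a=3/4$, and by (17) otherwise.

Changing one sign changes the data law by Kullback–Leibler divergence

$$\frac{2n\omega}K\,a\log\frac{1+a}{1-a}\le\frac{16cd}K\le\frac12$$

for small $c$. By Pinsker's inequality, any rule misclassifies each point $(j,z)$ with $j\ge1$ with average probability at least $1/4$. Each such error contributes $a\omega/K$ to the last term of (1). The average deficit is therefore at least $a\omega/2\gtrsim s^2/u=\rho(d/n)$, and some choice of signs attains it. ∎
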